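# Separately Trained Leaders and Followers Reach Equilibrium at Rate $\epsilon^{-2}$ with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a general-sum episodic MDP in which a leader and a non-myopic follower move in turn at each of $H$ steps. Existing algorithms train both players on one data set, so that the leader can reproduce the follower's policy exactly. We ask what happens when the players are trained separately, on independent samples and without communication or shared randomness. For a linear MDP of dimension $d$, we propose a model-free algorithm whose two independent runs form an $\epsilon$-subgame-perfect equilibrium after $O(6.86^H\,\mathrm{poly}(d,H)/\epsilon^2)$ simulator queries each. The bound does not depend on the numbers of states and actions. Each player outputs two deterministic Markov policies and switches between them using one private bit. The switching makes the opponent indifferent among all the actions it might have learned. We prove that every method needs $\Omega(4^H/\epsilon^2)$ queries, so the complexity in fixed dimension is $2^{\Theta(H)}/\epsilon^2$. Methods that output Markov policies, soft-max included, need $(c/\epsilon)^H$ queries, and with simultaneous moves no finite number suffices. The construction also yields an equilibrium selection whose Lipschitz constant is of order $1/\epsilon$ at every horizon, against at least $(c/\epsilon)^{2H}$ for soft-max backward induction.

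## 1 Introduction

Many multi-agent systems have an order of play. A utility announces a price, a household's controller responds, and the two actions determine the state in which the next price is set. The agents in such a system often belong to different parties. They may follow a common training procedure, but each party collects its own data, and the two policies first meet at deployment.

Ghosh (2023) gave a model-free algorithm with $\tilde O(\sqrt{d^3H^3T})$ regret over $T$ steps for both players of a leader-follower linear MDP. Its players solve identical regressions on identical data, so the leader knows the follower's policy exactly. That paper also identifies an instability. A small change in the follower's $Q$-function can change its greedy action, and hence change the leader's marginal $q$-function by a constant. It uses soft-max policies to control this effect in a covering argument.

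With separate data, the same instability affects the players' incentives. The leader optimizes against the follower predicted by its own data, and then meets a follower trained on other data. Near a tie, the two followers can behave quite differently. Smoothing reduces the discrepancy at one move, but the preceding move amplifies what remains. This leads to our question:

> *Can a leader and a follower who share no data, messages or randomness learn policies that are in equilibrium with each other, and how many samples do they need?*

**Our Contribution**:

- We show that if each player computes Bellman backups to accuracy $\delta$, then the players can separately construct policies with equilibrium gap $O(\gamma^{2H}\delta)$ after every history. Here $\gamma=(1+\sqrt5)/2$. The gap is linear in $\delta$, with no assumption on ties or uniqueness (Theorem 1).
- For linear MDPs, this gives an $\epsilon^{-2}$ sample bound at every horizon (Theorem 2). The dependence on $\epsilon$ is optimal, and a factor exponential in $H$ is unavoidable. Both the memory and the order of moves are necessary (Theorem 3).
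- We obtain the optimal dependence on $\epsilon$ in the approximation-smoothness trade-off for the whole game (Corollary 1). Soft-max does not attain it (Proposition 1).

**Related Literature**: Xie et al. (2020) and Zhong et al. (2021) handle unstable stage equilibria in linear Markov games by rounding a common estimate. Independent estimates, however, can fall on different sides of a rounding boundary. Replicable learning avoids this through randomized rounding (Impagliazzo et al., 2022; Eaton et al., 2023; Karbasi et al., 2023), but it needs a shared seed. Bai et al. (2021) study the leader's best and worst values over approximate best responses. Those two values are essentially the one-step case of our ladders.

The failure of independently trained policies to work together is well documented (Lanctot et al., 2017; Hu et al., 2020). Gonzales et al. (2026) learn risk-sensitive quantal response equilibria in linear Markov games. They prove Lipschitz stability and report better cross-play in experiments. Their target is a regularized equilibrium, whereas we give a cross-play guarantee in the original game. Epasto et al. (2020) determine approximation-smoothness trade-offs for a single decision.

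We borrow two ideas from economics. Controlling an opponent's payoff by a two-state automaton that keeps the opponent indifferent comes from belief-free equilibria of repeated games (Piccione, 2002; Ely and Välimäki, 2002; Ely et al., 2005). There the payoffs are commonly known. Our new step is to construct compatible automata in every leader-follower MDP from two different estimates. Our lower bounds use chains of nearly indistinguishable situations, in the spirit of Rubinstein (1989) and Carlsson and van Damme (1993).

## 2 Leader-Follower MDP Game with Separate Training

**The Model**: The state space $\mathcal S$ is arbitrary, and the action sets $\mathcal A,\mathcal B$ are finite. At step $h\in[H]$, the leader sees $x_h$ and plays $a_h$. The follower sees $(x_h,a_h)$ and plays $b_h$. Player $m\in\{l,f\}$ receives a random reward in $[-1,1]$ with mean $r_{m,h}(x_h,a_h,b_h)$, and $x_{h+1}\sim\mathbb P_h(\cdot|x_h,a_h,b_h)$. We write $\mathbb P_hV(x,a,b)$ for the expectation of $V$ at the next state.

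**Policy**: A policy maps the history of states and actions to a distribution over the player's actions. It is *Markov* if it uses only $(h,x_h)$ for the leader, or $(h,x_h,a_h)$ for the follower.

**Information Structure**:

**Assumption 1.** Each player has its own simulator. A query $(h,x,a,b)$ returns a fresh sample of both rewards and the next state. The players may agree on their algorithms in advance. Their samples and internal randomness are independent, and they exchange nothing during training.

As in Ghosh (2023), both rewards are visible during training. Unlike that paper, we use a simulator, because our guarantee also covers states that play does not reach.

**Learning Metric**:

**Definition 1.** A pair $(\pi_l,\pi_f)$ is an *$\epsilon$-equilibrium* if, after every history ending in a state or in a leader's action, neither player can increase its expected remaining reward by more than $\epsilon$ by changing its own policy.

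This is approximate subgame perfection, the property that backward induction provides. It implies the $\epsilon$-coarse correlated Stackelberg equilibrium inequalities of Ghosh (2023), without any correlation. It does not give the leader the power to commit to future actions.

**Leader-follower Linear MDP**: We use the model of Jin et al. (2020), as adapted by Ghosh (2023).

**Assumption 2.** For a known map $\phi:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R^d$ with compact range, we have $\mathbb P_h(\cdot|x,a,b)=\langle\phi(x,a,b),\mu_h(\cdot)\rangle$ and $r_{m,h}=\langle\phi,\theta_{m,h}\rangle$. The measures $\mu_h$ and vectors $\theta_{m,h}$ are unknown.

We may assume that the features span $\mathbb R^d$. For every bounded $V$, the function $r_{m,h}+\mathbb P_hV$ is linear in $\phi$.

## 3 Proposed Algorithm

The algorithm replaces each value by a list of values. A *ladder of height $N$* is a vector $Y=(Y(0),\dots,Y(N))$. Its bottom and top rungs are $Y^-=Y(0)$ and $Y^+=Y(N)$.

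Each player computes its own copy of every ladder. The copies *interlace* if

$$Y(t)\le \tilde Y(t+1)\qquad(0\le t<N)$$

whenever $Y$ and $\tilde Y$ are any two of the copies, possibly the same one. Interlacing copies may differ greatly at a given rung.

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put $N_n=2F_n-2$. Then

$$N_{n+2}=N_n+N_{n+1}+2.\tag{1}$$

The following routine processes the $n$-th move of the episode. Ties are broken in a fixed order.

**Routine $\mathrm{Move}_n$.** For each available action $c$, the input has a ladder $U_c$ of height $N_{n+2}$ for the mover's payoff. It also has a ladder $W_c$ of height $N_{n+1}$ for the other player's payoff.

1. Set $k=N_{n+1}/2$, $z=N_n+k+1$ and $U(t)=\max_cU_c(t)$.
2. For $s=0,\dots,k+1$, set $C_s=\{c:U_c(z+s)\ge U(z-s)\}$.
3. For $0\le t\le k$, let $c(t)$ minimize $W_c(t)$ over $C_{k-t}$. For $k<t\le2k$, let $c(t)$ maximize $W_c(t)$ over $C_{t-k}$. Set $W(t)=W_{c(t)}(t)$.
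4. Return $U$ truncated to height $N_n$, the ladder $W$, and the actions $c^-=c(0)$ and $c^+=c(2k)$.

By (1), the indices in step 2 range from $N_n$ to $N_{n+2}$. Throughout, $U^+$ means the top rung $U(N_n)$ of the returned ladder. For nondecreasing inputs, every $C_s$ contains the nonempty set $C_0$. On other inputs, an empty $C_s$ is replaced by the full action set.

**Algorithm 1: Training (run separately by each player).** The parameter is $\delta>0$. Let $V_{l,H+1}$ and $V_{f,H+1}$ be zero ladders of heights $N_{2H+1}$ and $N_{2H+2}$. For $h=H,\dots,1$:

1. For $m\in\{l,f\}$ and each rung $t$ of $V_{m,h+1}$, compute an estimate $\hat Q_{m,h}(\cdot\,;t)$ of $r_{m,h}+\mathbb P_hV_{m,h+1}(\cdot\,;t)$. Set
$$Q_{m,h}(\cdot\,;t)=\hat Q_{m,h}(\cdot\,;t)+2\delta t.$$
2. At $(x,a)$, apply $\mathrm{Move}_{2h}$ to $U_b=Q_{f,h}(x,a,b)$ and $W_b=Q_{l,h}(x,a,b)$. Call the returned ladders $\bar V_{f,h}(x,a)$ and $q_{l,h}(x,a)$, respectively.
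3. At $x$, apply $\mathrm{Move}_{2h-1}$ to $U_a=q_{l,h}(x,a)$ and $W_a=\bar V_{f,h}(x,a)$. Call the returned ladders $V_{l,h}(x)$ and $V_{f,h}(x)$, respectively.

In a linear MDP, step 1 is least-squares regression on a fixed design (Appendix B). Only the regression weights are stored. Steps 2 and 3 are evaluated when a state is needed, in time $O(d|\mathcal A||\mathcal B|\gamma^{2H})$.

**Algorithm 2: Play.** Each player uses only its own ladders and keeps a private sign $\sigma\in\{-,+\}$, initially $-$.

1. At its own move, it plays $c^\sigma$.
2. When the opponent plays $c$, it takes the ladders $U,U_c$ of that move and draws a new sign $\sigma'$ satisfying
$$\mathbb E\big[U_c^{\sigma'}\big]=\min\{U^\sigma,U_c^+\}.\tag{2}$$

For nondecreasing ladders, $U_c^-\le U^-\le U^\sigma$. The right side of (2) therefore lies in $[U_c^-,U_c^+]$, and such a draw exists. If no such draw exists, or if $U_c^-=U_c^+$, the player keeps its sign.

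Algorithm 2 defines a policy in the sense of Section 2 by tracking the conditional distribution of the sign. This distribution is updated by (2) after the opponent's action, and by Bayes' rule after the player's own action. It is left unchanged after an own action of probability zero. From any history onward, the policy behaves like Algorithm 2 started with a sign drawn from this distribution.

## 4 Analysis

### 4.1 Main Results

The first result is deterministic and does not use linearity.

**Theorem 1.** *Suppose that every estimate in step 1 of Algorithm 1, in both players' runs, has uniform error at most $\delta$. Then the policies of Algorithm 2 form a $4F_{2H+3}\delta$-equilibrium.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon,p\in(0,1)$. With $\delta=\epsilon/(4F_{2H+3})$ and*

$$O\!\left(\frac{\gamma^{4H}H^3d\,\big(d+H+\log(1/p)\big)}{\epsilon^2}\right)$$

*queries per player, Algorithms 1 and 2 produce an $\epsilon$-equilibrium with probability at least $1-p$. Here $\gamma^4<6.86$.*

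For the lower bounds, a pair of algorithms *succeeds* on a family of games if, in every game of the family, its output is an $\epsilon$-equilibrium with probability at least $2/3$.

**Theorem 3.** *Let the players train separately. Suppose that one of them, either one, makes at most $n$ queries. The other may know the game exactly.*

*(a) For $H\ge2$ and $\epsilon\le1/(100H^2)$, there is a family with two states, two actions per player and $d=4$ on which success requires $n\ge4^H/(1120\epsilon)^2$.*

*(b) For $H\ge2$ and $\epsilon<2^{-24}$, there is a family with two states, $O(\epsilon^{-1/2})$ actions and $d=7$ on which success with Markov policies requires $n\ge(4096\epsilon)^{-H}$.*

*(c) If the players move simultaneously, there is a family of $2\times2$ games on which no finite $n$ gives success for $\epsilon\le1/400$.*

Theorems 2 and 3(a) give sample complexity $2^{\Theta(H)}/\epsilon^2$ for fixed $d\ge4$, constant confidence and $\epsilon\le 1/(100H^2)$. Part (b) applies to soft-max policies at every temperature. One bit of memory thus reduces the exponent of $1/\epsilon$ from at least $H$ to $2$.

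### 4.2 Outline of the Proof

**Why indifference?** Suppose that $H=1$ and the leader has a safe action worth $1/2$. Its other action is worth $0$ or $1$, depending on which of two nearly tied responses the follower selects. The leader cannot predict how the follower's data will rank these responses. But if the follower mixes them evenly, both actions of the leader are optimal, and no prediction is needed. Equation (2) arranges this at every move.

**Interlacing**: The follower must make the leader indifferent among all actions the leader might have learned, and conversely. The ladders let each player identify such a set from its own data.

**Lemma 1.** *Suppose that the copies of every input ladder of $\mathrm{Move}_n$ interlace. Then the copies of both returned ladders interlace. Moreover, if $c$ is an action returned in either run, then $U_c^+\ge U^+$ in both runs.*

Interlacing is a statement about order, so no Lipschitz constant enters the induction. The cost is that each move uses up some rungs of the mover's ladder. Counting them gives the Fibonacci recursion (1).

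**Payoff control**: A player's sign selects the bottom or top rung of its ladder for the opponent's payoff. The opponent cannot obtain appreciably more than this rung. It obtains approximately this rung by using its own returned actions.

**Lemma 2.** *Assume the hypothesis of Theorem 1. Fix a player $m$, a history, and the current sign of its opponent, who follows Algorithm 2. Let $Z$ be the rung selected by that sign in the opponent's copy of $m$'s current ladder. Then:*

*(i) every policy of $m$ has expected remaining reward at most $Z+H\delta$;*

*(ii) every policy of $m$ that uses only the actions $c^\pm$ from $m$'s own run has expected remaining reward at least $Z-\delta\sum_{h=1}^H(1+2N_{2h+2})$.*

Subtracting the two bounds eliminates $Z$. The players therefore never need to agree on the value of the game.

**Lower bounds**: Successful algorithms yield a short chain of equilibria that connects two games and changes one player's policy at a time (Lemma 3). We construct games in which every such chain is long. In part (c), no such chain exists.

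## 5 Smooth Equilibrium Selection

Theorem 1 also improves the approximation-smoothness trade-off that motivates soft-max. Fix $\phi$ and the transitions, and measure the distance between two reward functions in the supremum norm. A *selection* assigns a policy pair to every reward function. It is *$L$-Lipschitz* if, from each initial state, the law of the state-action trajectory is $L$-Lipschitz in total variation.

**Corollary 1.** *Under Assumption 2, there is a selection of $\epsilon$-equilibria with $L\le8dHF_{2H+3}/\epsilon$.*

The order $1/\epsilon$ is necessary already for one binary decision. As an action's advantage moves from $-4\epsilon$ to $4\epsilon$, its probability must move from at most $1/4$ to at least $3/4$.

For comparison, *soft-max backward induction* applies the policy rule of Ghosh (2023) with exact backups. It sets $\pi_{f,h}\propto\exp(\alpha_fQ_{f,h})$ and $\pi_{l,h}\propto\exp(\alpha_lq_{l,h})$, where $Q_{f,h}$ and $q_{l,h}$ are now the ordinary action values of these policies.

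**Proposition 1.** *Let $\epsilon<1/4$. If soft-max backward induction with parameters $\alpha_l,\alpha_f$ returns an $\epsilon$-equilibrium in every game with two states and two actions per player, then on some such MDP it has $L\ge(16\epsilon)^{-2H}$.*

## 6 Conclusion and Future Work

A leader and a follower can be trained separately and still reach equilibrium at rate $\epsilon^{-2}$. They need one bit of memory each, and they pay an unavoidable factor exponential in the horizon.

We have not determined the base of that exponential, which lies between $4$ and $\gamma^4$. We also leave open whether the rate $\epsilon^{-2}$ holds with several followers, or for equilibrium from a fixed initial state without a simulator.

## References

- Y. Bai, C. Jin, H. Wang, C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. NeurIPS, 2021.
- H. Carlsson, E. van Damme. Global games and equilibrium selection. *Econometrica*, 1993.
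- E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. NeurIPS, 2023.
- J. Ely, J. Hörner, W. Olszewski. Belief-free equilibria in repeated games. *Econometrica*, 2005.
- J. Ely, J. Välimäki. A robust folk theorem for the prisoner's dilemma. *Journal of Economic Theory*, 2002.
- A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- A. Ghosh. Provably efficient model-free RL in leader-follower MDP with linear function approximation. L4DC, 2023.
- J. Gonzales, M. Horwitz, E. Mazumdar, L. Ratliff. Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208, 2026.
- H. Hu, A. Lerer, A. Peysakhovich, J. Foerster. "Other-play" for zero-shot coordination. ICML, 2020.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
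- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- A. Karbasi, G. Velegkas, L. Yang, F. Zhou. Replicability in reinforcement learning. NeurIPS, 2023.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS, 2017.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Piccione. The repeated prisoner's dilemma with imperfect private monitoring. *Journal of Economic Theory*, 2002.
- A. Rubinstein. The electronic mail game. *American Economic Review*, 1989.
- Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
- H. Zhong, Z. Yang, Z. Wang, M. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? arXiv:2112.13521, 2021.

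## Appendix A: Proof of Theorem 1

**Notations**: Symbols with and without a tilde refer to any two runs, possibly the same run.

### A.1 Proof of Lemma 1

Taking maxima over $c$ gives $U(t)\le\tilde U(t+1)$ for all $t<N_{n+2}$. Thus the copies of $U$ interlace, both before and after truncation.

If $c\in C_s$ and $s\le k$, then

$$\tilde U_c(z+s+1)\ge U_c(z+s)\ge U(z-s)\ge\tilde U(z-s-1).$$

Hence

$$C_s\subseteq\tilde C_{s+1}\qquad(0\le s\le k).\tag{3}$$

Now consider $W$. For $t<k$, let $c=\tilde c(t+1)$. By (3), $c\in\tilde C_{k-t-1}\subseteq C_{k-t}$. Since $W(t)$ is a minimum over the latter set,

$$W(t)\le W_c(t)\le\tilde W_c(t+1)=\tilde W(t+1).$$

For $k\le t<2k$, let $c=c(t)\in C_{t-k}\subseteq\tilde C_{t+1-k}$. Since $\tilde W(t+1)$ is a maximum over the latter set,

$$W(t)=W_c(t)\le\tilde W_c(t+1)\le\tilde W(t+1).$$

So the copies of $W$ interlace.

Finally, a returned action $c$ belongs to $C_k\subseteq\tilde C_{k+1}$. We have $z+k+1=N_{n+2}$ and $z-k-1=N_n$. Membership in $\tilde C_{k+1}$ therefore says exactly that $\tilde U_c^+\ge\tilde U^+$. ∎

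### A.2 Proof of Lemma 2

We first show by backward induction that all ladders interlace. The zero ladders do. If the copies of $V_{m,h+1}$ interlace at every state, then

$$\begin{aligned}
Q_{m,h}(\cdot\,;t)&\le r_{m,h}+\mathbb P_hV_{m,h+1}(\cdot\,;t)+\delta+2\delta t\\
&\le r_{m,h}+\mathbb P_h\tilde V_{m,h+1}(\cdot\,;t+1)-\delta+2\delta(t+1)\\
&\le\tilde Q_{m,h}(\cdot\,;t+1).
\end{aligned}$$

Two applications of Lemma 1 complete the induction step.

Now follow $Z$ during play. Player $m$'s current ladder is $V_{m,h}$ at $x_h$, is $q_{l,h}$ or $\bar V_{f,h}$ at $(x_h,a_h)$, and is $Q_{m,h}$ at $(x_h,a_h,b_h)$. We always use the opponent's copy and the opponent's current sign. Write $Z'$ for the next value of $Z$, and condition on the whole past, including the signs. There are three cases.

*The opponent moves.* It plays $c^\sigma$ and keeps its sign. The routine gives $W^\sigma=W^\sigma_{c^\sigma}$, so $Z'=Z$.

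*Player $m$ plays $c$.* By (2),

$$\mathbb E[Z'\mid c]=\min\{Z,U_c^+\}\le Z.$$

If $c$ was returned in $m$'s run, Lemma 1 gives $U_c^+\ge U^+\ge Z$ in the opponent's run. In that case equality holds.

*The state changes.* The sign is kept, and $Q_{m,h}$ and $V_{m,h+1}$ have the same height. Thus $Z$ and $Z'$ use the same rung $t\le N_{2h+2}$. The accuracy of the backup gives

$$Z-\delta(1+2N_{2h+2})\le r_{m,h}(x_h,a_h,b_h)+\mathbb E[Z']\le Z+\delta.$$

At the end of the episode, $Z=0$. Taking expectations and summing these relations proves (i) and (ii). ∎

### A.3 Completing the proof

Fix a history and a player $m$. The opponent's continuation policy is Algorithm 2 with a random starting sign. Player $m$'s prescribed policy uses only its own returned actions. Average both parts of Lemma 2 over the opponent's sign and subtract. Any deviation gains at most

$$2\delta\sum_{h=1}^H(1+N_{2h+2})\le4\delta\sum_{h=1}^HF_{2h+2}\le4F_{2H+3}\delta.$$

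The last step uses $F_{2h+2}=F_{2h+3}-F_{2h+1}$. ∎

## Appendix B: Proof of Theorem 2

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). A compact set spanning $\mathbb R^d$ carries a distribution $\nu$, supported on at most $d(d+1)/2$ points, such that $G=\mathbb E_\nu[\phi\phi^\top]$ satisfies $\phi^\top G^{-1}\phi\le d$ throughout the set.

Apply this to the range of $\phi$, and choose a triple $(x,a,b)$ for each support point. At each step $h$, a player queries a triple of weight $\nu_j$ exactly $\lceil n_0\nu_j\rceil$ times. Index these samples by $i$, and let $\Lambda=\sum_i\phi_i\phi_i^\top\succeq n_0G$. For a rung $V=V_{m,h+1}(\cdot\,;t)$, define

$$\hat Q=\phi^\top\Lambda^{-1}\sum_i\phi_iy_i,\qquad y_i=(\text{sampled reward of }m)+V(x_i').$$

Condition on this player's data from steps after $h$, and suppose that its estimates at those steps have error at most $\delta$. Then $V$ is fixed. Every rung returned by $\mathrm{Move}$ is one of its input rungs, so

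$$\|V\|_\infty\le H-h+\delta\sum_{j>h}(1+2N_{2j+2})\le H-h+\epsilon\le H.$$

The variables $\xi_i=y_i-\mathbb Ey_i$ are independent and centered, and each has range of length at most $4H$. Put $\zeta=\Lambda^{-1/2}\sum_i\phi_i\xi_i$. Since $r_{m,h}+\mathbb P_hV$ is linear in $\phi$,

$$\|\hat Q-r_{m,h}-\mathbb P_hV\|_\infty\le\sqrt{d/n_0}\,\|\zeta\|_2.$$

For a unit vector $v$, we have $\sum_i(v^\top\Lambda^{-1/2}\phi_i)^2=1$. Hoeffding's inequality gives $\Pr(v^\top\zeta>s)\le e^{-s^2/(8H^2)}$. A union bound over a $1/2$-net of the sphere, of size at most $5^d$, shows that with probability at least $1-p'$,

$$\|\zeta\|_2^2\le32H^2\big(d\log5+\log(1/p')\big).$$

The error is then at most $\delta$ for

$$n_0=32H^2d\big(d\log5+\log(1/p')\big)/\delta^2.$$

The two runs perform at most $4\sum_hF_{2h+3}\le4F_{2H+4}$ regressions. Set $p'=p/(4F_{2H+4})$ and take a union bound over the first regression to fail in each run. With probability at least $1-p$, Theorem 1 applies. Each player makes at most $H(n_0+d^2)$ queries. Since $F_j\le\gamma^{j}$, this is the stated bound. ∎

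## Appendix C: Supporting Result for the Lower Bounds

Each family below is indexed by $\theta\in[\theta_-,\theta_+]\subseteq[1/4,3/4]$. A query's answer depends on $\theta$ only through one fresh Bernoulli$(\theta)$ variable, denoted by $\beta$.

A *chain* is a finite sequence of entries $(\theta,\pi_l,\pi_f)$ with three properties:

- Each policy pair is an $\epsilon$-equilibrium of its game $\theta$.
- The parameter is nondecreasing, starts at $\theta_-$ and ends at $\theta_+$.
- Consecutive entries share the policy of at least one player.

A pair of consecutive entries is a *link*.

**Lemma 3.** *Suppose that separate algorithms succeed and one player makes at most $n$ queries, where $n\ge1$. Then there is a chain with at most $14(\theta_+-\theta_-)\sqrt n+1$ links. Across each link, $\theta$ changes by at most $1/(7\sqrt n)$. If the algorithms output Markov policies, the chain consists of Markov policies.*

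*Proof.* Suppose that the follower is the limited player. The other case is symmetric. Let $M=\lceil7(\theta_+-\theta_-)\sqrt n\rceil$, and take equally spaced points $\theta_0=\theta_-,\dots,\theta_M=\theta_+$. Let $\mathcal D_i$ be the law of the follower's output at $\theta_i$.

This output is a randomized function of $n$ Bernoulli variables. On $[1/4,3/4]$, their KL divergence is at most $\frac{16}3(\theta-\theta')^2$ per sample. Pinsker's inequality gives $\mathrm{TV}(\mathcal D_i,\mathcal D_{i+1})\le2/7<1/3$.

By independence and averaging, for each $i$ there is a leader output $\pi_l^i$ that forms an $\epsilon$-equilibrium at $\theta_i$ with a draw from $\mathcal D_i$ with probability at least $2/3$.

A draw from $\mathcal D_i$ also forms an $\epsilon$-equilibrium with $\pi_l^{i+1}$ at $\theta_{i+1}$ with probability greater than $1/3$. Hence some follower output $\pi_f^i$ has both properties. The required chain is

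$$(\theta_0,\pi_l^0,\pi_f^0),\ (\theta_1,\pi_l^1,\pi_f^0),\ (\theta_1,\pi_l^1,\pi_f^1),\ \dots,\ (\theta_M,\pi_l^M,\pi_f^{M-1}).$$

It has $2M-1$ links. ∎

If the limited player makes no queries, the same argument with $M=1$ gives a chain with one link.

We will use two consequences of Definition 1. At any decision, the mover's value is at least the value of each action minus $\epsilon$. Also, an action that is worse than another by $g$ has probability at most $\epsilon/g$.

For a quantity with disjoint *low* and *high* ranges, a *crossing* is a segment of the chain with one end low and the other high. We count only crossings that have no link in common.

## Appendix D: Proof of Theorem 3(a)

Put $\Delta=10H\epsilon\le1/(10H)$, and define

$$\ell_h=0.1+3(H-h)\Delta,\qquad u_h=0.9-(H-h)\epsilon,\qquad \tau_h=\ell_{h+1}+\Delta\quad(h<H).$$

Then $\ell_h\le0.4$, $u_h\ge0.8$ and $\tau_h+2\Delta=\ell_h$.

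**The game.** There is a live state and an absorbing state with zero rewards. Each player can stop or continue. In the live state at step $h<H$:

| Play | Leader's reward | Follower's reward | Next state |
|---|---|---|---|
| Leader stops | $1/2$ | $1$ | absorbing |
| Leader continues, follower stops | $0$ | $\tau_h$ | absorbing |
| Both continue | $1/2$ | $0$ | live |

At step $H$, the rewards are $(1/2,1)$ if the leader stops and $(\beta,0)$ otherwise. We take $\theta_\pm=1/2\pm10\epsilon$. Indicators of the three rows and of the absorbing state give features with $d=4$.

Starting from the live state, exactly one feasible history reaches the live state at step $h$. Let $X_h,Y_h$ be the leader's and follower's values after that history. This definition covers arbitrary history-dependent policies. In every $\epsilon$-equilibrium, $X_h\ge1/2-\epsilon$ and $0\le Y_h\le1$. Call $Y_h$ low if $Y_h\le\ell_h$, and high if $Y_h\ge u_h$.

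The value $Y_H$ is the leader's stopping probability at step $H$. It is high at $\theta_-$ and low at $\theta_+$. Every chain therefore contains a crossing of $Y_H$.

**Three implications.** Fix $h<H$, and let $\kappa$ be the follower's probability of continuing at step $h$.

1. *If $Y_{h+1}$ is high, then $Y_h$ is high.* The follower receives $1$ if the leader stops, and has value at least $Y_{h+1}-\epsilon$ otherwise.

2. *If $Y_{h+1}$ is low, then $Y_h$ is high.* Here $Y_{h+1}\le\tau_h-\Delta$, so $\kappa\le\epsilon/\Delta=1/(10H)$. Continuing is worth at most $\kappa H\le0.1$ to the leader. It therefore stops with probability at least $1-2.5\epsilon\ge u_h$.

3. *If $\kappa\ge0.9$ and $Y_{h+1}\le\tau_h+\Delta+\epsilon$, then $Y_h$ is low.* Continuing is worth at least $0.9(1-\epsilon)\ge0.8$ to the leader. It stops with probability at most $4\epsilon$. Hence $Y_h\le\tau_h+\Delta+5\epsilon\le\ell_h$.

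**Doubling.** Take a crossing of $Y_{h+1}$. By implications 1 and 2, $Y_h$ is high at both ends. Walk from the end where $Y_{h+1}$ is high to the first entry with $Y_{h+1}<\tau_h+\Delta$. The preceding entry has $Y_{h+1}\ge\tau_h+\Delta$, and therefore $\kappa\ge0.9$.

If these two entries share the follower's policy, implication 3 applies to the second.

If they share the leader's policy, the follower's best-response value is the same in both, because its rewards do not depend on $\theta$. Their values $Y_{h+1}$ then differ by at most $\epsilon$, so implication 3 applies to the first.

In either case, $Y_h$ is low somewhere inside the segment. Each crossing of $Y_{h+1}$ thus contains two crossings of $Y_h$, and every chain has at least $2^{H-1}\ge2$ links. This excludes $n=0$, and Lemma 3 gives

$$280\epsilon\sqrt n\ge2^{H-1}-1\ge2^{H-2}.\qquad∎$$

## Appendix E: Why do Markov Policies fail?

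We prove Theorem 3(b). Let $g=\sqrt\epsilon$. The states are $0$ and $1$. Both action sets are the uniform grid of $[0,1]$ with $\lceil1/g\rceil+1$ points. Define $\chi(u)=\lfloor u/(16g)\rfloor\bmod2$.

**The game.** The leader is *active* at odd steps and the follower at even steps. Only the active player's action $u$ matters. The next state is $1$ with probability $u$. The active player receives $-u^2/2$, plus $u\beta$ at step $H$. The other player receives $x\chi(u)$ in state $x$. We take $[\theta_-,\theta_+]=[1/4,3/4]$. The features are

$$\phi(x,a,b)=\big(1,a,a^2,x\chi(a),b,b^2,x\chi(b)\big).$$

Fix a Markov $\epsilon$-equilibrium $\pi$. For the player $m$ active at step $h<H$, let

$$s_h=V^\pi_{m,h+1}(1)-V^\pi_{m,h+1}(0),$$

and put $s_H=\theta$. In both states, this player's action value at step $h$ is the same function of $u$, namely a constant minus $(u-s_h)^2/2$. Its values at the two states of step $h$ consequently differ by at most $\epsilon$.

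The player active at step $h-1$ is inactive at step $h$. It is active again at step $h+1$, unless the episode has ended. Therefore

$$\big|s_{h-1}-\mathbb E[\chi(u_h)\mid x_h=1]\big|\le\epsilon\qquad(2\le h\le H).\tag{4}$$

In particular, $s_h\in[-\epsilon,1+\epsilon]$, so some action lies within $g$ of $s_h$. At every decision of the active player, $\epsilon$-optimality now gives

$$\mathbb E(u_h-s_h)^2\le2\epsilon+g^2=3g^2.\tag{5}$$

**Small changes across links.** Apply Lemma 3 with $n'=\max\{n,1/\epsilon\}$. We claim that each $s_h$ changes by at most $4g$ across a link.

If the active player's policy is shared, apply (5) at one fixed decision in both entries. The change is at most $2\sqrt3g$.

If the other policy is shared, the active player's best-response values change by at most $|\theta-\theta'|\le g$. Its actual values change by at most $g+\epsilon$. Thus $s_h$ changes by at most $2g+2\epsilon$. For $h=H$, the claim is immediate.

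**Counting crossings.** Call $s_h$ low if $s_h\le1/4$, and high if $s_h\ge3/4$. The *core* of the cell $[16gi,16g(i+1))$ is $[16gi+6g,16gi+10g]$.

If $s_h$ lies in a core, (5) shows that $u_h$ lies in the same cell with probability at least $11/12$. By (4), $s_{h-1}$ is then low for even $i$ and high for odd $i$.

At least $1/(32g)-2$ cells lie within $[1/4,3/4]$. A crossing of $s_h$ visits their cores in order, since no link can jump over a core. It therefore contains at least $1/(32g)-3\ge1/(64g)$ crossings of $s_{h-1}$.

The whole chain is a crossing of $s_H$, and each crossing of $s_1$ needs at least $1/(8g)$ links. Hence

$$8(64g)^{-H}\le7\sqrt{n'}+1\le8\sqrt{n'}.$$

So $n'\ge(4096\epsilon)^{-H}$. This exceeds $1/\epsilon$ for $H\ge2$ and $\epsilon<2^{-24}$, and therefore $n'=n$. ∎

## Appendix F: Why does Simultaneous Play fail?

We prove Theorem 3(c), using a coordination game of the type studied by Carlsson and van Damme (1993). Action $0$ pays zero. Action $1$ pays $\beta-1/2+(y-1/2)/4$, where $y\in\{0,1\}$ is the opponent's action. Take $[\theta_-,\theta_+]=[1/4,3/4]$. The proof of Lemma 3 does not use the order of moves, so success with finite $n$ gives a chain.

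Put $\lambda=5/2-4\theta$. Along the chain, it is nonincreasing and runs from $3/2$ to $-1/2$. If the opponent plays $1$ with probability $q$, the advantage of action $1$ is $(q-\lambda)/4$. For $\epsilon\le1/400$, a player therefore plays $1$ with probability at most $0.1$ when $q\le\lambda-0.1$. It plays $1$ with probability at least $0.9$ when $q\ge\lambda+0.1$.

Both probabilities are at most $0.1$ at the first entry. Consecutive entries share one probability, so this remains true as long as $\lambda\ge0.2$. Arguing backward from the last entry, both probabilities are at least $0.9$ whenever $\lambda\le0.8$.

Every entry thus has both probabilities at most $0.1$ or both at least $0.9$. The chain starts with the first type and ends with the second. Entries of different types share no policy, which is a contradiction. ∎

## Appendix G: Proofs for Section 5

**Proof of Corollary 1.** The linear reward functions form a normed space of dimension $2dH$. Put $\delta=\epsilon/(4F_{2H+3})$. Given $r$, each player privately draws $\hat r$ uniformly from the ball of radius $\delta$ around $r$. It runs Algorithm 1 with exact backups for $\hat r$, and then plays Algorithm 2. The policy is defined as in Section 3, now tracking the conditional distribution of $(\hat r,\sigma)$.

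Every possible pair of draws satisfies the hypothesis of Theorem 1. Lemma 2 thus holds for every pair of draws. Averaging over the draws and signs, as in Appendix A.3, shows that the policies form an $\epsilon$-equilibrium.

Suppose that $\|r-r'\|_\infty=\eta\le2\delta$. The two balls of radius $\delta$ both contain the ball of radius $\delta-\eta/2$ around the midpoint. Their uniform distributions have total variation distance at most

$$1-\big(1-\eta/(2\delta)\big)^{2dH}\le dH\eta/\delta.$$

The last bound is trivial for $\eta>2\delta$. Given the two draws, the law of the trajectory does not depend on $r$. It therefore changes by at most $2dH\eta/\delta$, as claimed. ∎

**Proof of Proposition 1.** Consider a binary decision with soft-max parameter $\alpha$. If $\alpha<1$, a reward gap of $1$ causes a loss of at least $1/(1+e)>\epsilon$. If $\alpha\ge1$, a gap of $1/\alpha$ causes a loss of $1/((1+e)\alpha)$. Hence $\alpha_l,\alpha_f\ge1/(4\epsilon)$.

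Use the transitions of Appendix D with new rewards. They are $(1/2,0)$ if the leader stops, and $(0,1)$ if the leader continues and the follower stops. If both continue, they are $(1/2,1/2)$ for $h<H$ and $(1,\theta)$ for $h=H$.

Let $Q_{l,h},Q_{f,h}$ be the action values when both continue. Let $p_h,\kappa_h$ be the leader's and follower's probabilities of continuing. At $\theta=1$, backward induction gives

$$Q_{l,h}=Q_{f,h}=1,\qquad p_h=\kappa_h=V_{l,h}=V_{f,h}=1/2.$$

Write $q_h=\kappa_hQ_{l,h}$, and let primes denote derivatives in $\theta$ at $1$. Then

$$\kappa_h'=\frac{\alpha_fQ_{f,h}'}4,\qquad q_h'=\kappa_h'+\frac{Q_{l,h}'}2,\qquad p_h'=\frac{\alpha_lq_h'}4,$$

$$V_{l,h}'=\frac{q_h'}2,\qquad V_{f,h}'=p_h'+\frac{Q_{f,h}'}4.$$

Also $Q_{l,H}'=0$, $Q_{f,H}'=1$ and $Q_{m,h-1}'=V_{m,h}'$. All these derivatives are nonnegative. Thus $p_h'\ge(\alpha_l\alpha_f/16)Q_{f,h}'$ and $Q_{f,h-1}'\ge p_h'$. It follows that

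$$L\ge p_1'\ge(\alpha_l\alpha_f/16)^H\ge(16\epsilon)^{-2H}.\qquad∎$$
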